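\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\Pj}{\mathsf{P}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Aut}{\operatorname{Aut}}

\title{Convex Model Selection in Lattices of\\ Graphical Gaussian Models with Symmetries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gehrmann (2011) identified four lattices of graphical Gaussian models with
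equality constraints and left open how a lasso-type estimator can be confined
to one of them. We solve this problem for every lattice of coloured models on
$p$ variables. We construct a seminorm, within a factor two of the fused lasso
penalty, for which the penalised likelihood estimate has its colouring in the
lattice for almost every sample covariance matrix. The estimate is computable
in polynomial time given the supremum operation of the lattice. For edge
regular, vertex regular and regular colourings there are such penalties given
by explicit second-order cone programmes of size $O(p^4)$. For
permutation-generated colourings quasi-polynomial time suffices, whereas every
semidefinite formulation which is symmetric in the variable labels has
exponential size. Finally, given fixed bounds on the spectrum and a gap
$\Delta$ between distinct concentrations, a modified but still convex criterion
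selects the smallest correct model in the lattice from $O(\Delta^{-2}\log p)$
observations, the sample covariance matrix being slightly perturbed if it is
singular. This order is optimal for the four classes.\\

\noindent\emph{Keywords:} Covariance selection; Extended formulation; Fused
lasso; Graph isomorphism; Permutation symmetry; Structured sparsity
\end{abstract}

\section{Introduction}

The RCON models of H{\o}jsgaard and Lauritzen (2008) restrict some entries of a
Gaussian concentration matrix to be zero and others to be equal. They are
represented by vertex and edge coloured graphs. An arbitrary colouring is hard
to interpret and carries few statistical guarantees, and Gehrmann (2011)
therefore studied four classes of colourings: the \emph{edge regular},
\emph{vertex regular}, \emph{regular} and \emph{permutation-generated} ones. She
proved that each class is a lattice and used this for an Edwards--Havr\'anek
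search on examples with four and five variables. She also observed that the
lattices are not distributive, so that methods which decide on one edge at a
time do not apply. Her article closes by proposing a fused graphical lasso, and
leaves open how to maximise it within a given class.

Fusion penalties have since been applied to unrestricted colourings (Gao and
Massam, 2015; Li et al., 2021) and to data with a known pairing of the variables
(Ranciati et al., 2021). Graczyk et al.\ (2025) prove pattern recovery for
polyhedral penalties under an irrepresentability condition. None of these
methods confines the estimate to one of the four classes. For permutation
symmetry, Graczyk et al.\ (2022) use a Bayesian search over cyclic groups.
Adding the class as a constraint does not help: matrices whose colouring lies in
the class are dense, so the constraint does not change the supremum of the
penalised likelihood. It is the penalty that has to change.

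The closest general result is due to Jenatton et al.\ (2011), who show that any
family of supports which is closed under intersection is induced by an
overlapping group lasso. That penalty needs a term for each meet-irreducible
member of the family, and three of the four classes have $\exp(cp\log p)$ or
more of these. Norms derived from submodular functions (Bach, 2010) can avoid
listing the members. However, they require a submodular function with prescribed
flats, and the classical choice for a general lattice (Crawley and Dilworth,
1973) has increments which can be exponentially small.

The main result of this article is that the cost of convex selection in a
lattice is governed by its supremum operation, and not by distributivity or by
the number of irreducible models. For every lattice we construct a penalty which
is non-smooth exactly across the models of the lattice, is uniformly about as
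sharp there as the fused lasso, and can be minimised with polynomially many
computations of a supremum (Theorem~\ref{thm:general}). The four classes then
fall into two groups. Three have explicit cone programmes of the same order of
size as the fused lasso itself (Theorem~\ref{thm:cone}). Permutation-generated
colourings can be handled in quasi-polynomial time, but any semidefinite
formulation which treats the variable labels symmetrically has exponential size
(Theorem~\ref{thm:pi}).

We then turn to sampling properties. Under known bounds on the spectrum and on
the separation of the concentrations, we give one strictly convex criterion for
each lattice which selects the smallest correct model from a number of
observations logarithmic in the number of variables
(Theorem~\ref{thm:select}). It needs no pilot estimate and no
irrepresentability condition.

\section{Preliminaries and Notation}

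\subsection{Notation}

Let $V=[p]$ with $p\ge2$. We write $\cS$ for the symmetric matrices indexed by
$V$, $\cS^+$ for the positive definite ones and $\langle K,H\rangle=\tr(KH)$.
The Frobenius norm is $\|\cdot\|$, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are
taken entrywise. The orthogonal projection on a subspace $L$ is $\Pj_L$. For a
permutation $\sigma$ of $V$, $K^\sigma$ is $K$ with rows and columns relabelled
by $\sigma$, and $\Aut(K)=\{\sigma:K^\sigma=K\}$. For a vector $t$ and a set $A$
of indices, $t_A$ agrees with $t$ on $A$ and is zero elsewhere, and
$t(A)=\sum_{i\in A}t_i$.

The data are $n$ independent observations $Y^1,\dots,Y^n$ from
$\mathcal N_p(0,\Sigma)$. We put $K^*=\Sigma^{-1}$ and
$S=n^{-1}\sum_m Y^m(Y^m)^T$.

\subsection{Lattices of Coloured Models}

Let $(\ell_i)_{i\in\cI}$ be the linear forms
\[
k_{\alpha\alpha}-k_{\beta\beta},\qquad k_e-k_f,\qquad k_e ,
\]
one for each pair of vertices $\alpha,\beta$, one for each pair of off-diagonal
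positions $e,f$, and one for each off-diagonal position $e$. There are
$N=|\cI|\le p^4$ forms, and each entry of $K$ occurs in at most $p^2$ of them.
With unit weights, the fused penalty proposed by Gehrmann (2011) is
$\|\ell(K)\|_1$.

For $A\subseteq\cI$ let
\[
W(A)=\{K\in\cS:\ell_i(K)=0\text{ for all }i\notin A\}.
\]
These spaces are precisely the linear spans of the RCON models, and we call them
\emph{models}. We identify each with its coloured graph. For a model $L$, let
$A(L)$ index the forms which do not vanish identically on $L$, so that
$W(A(L))=L$. The smallest model containing $K$ is $L(K)=W(\supp\ell(K))$.

\begin{definition}
A \emph{lattice} is a set $X$ of models which is closed under intersection and
contains $W(\emptyset)$ and $W(\cI)=\cS$. The \emph{supremum} $s_X(L)$ of a model
$L$ is the smallest member of $X$ containing $L$. We put $L_X(K)=s_X(L(K))$.
\end{definition}

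The four lattices of Gehrmann (2011) are as follows. A colouring lies in $B$
(edge regular) if equally coloured edges join the same pair of vertex classes.
It lies in $P$ (vertex regular) if equally coloured vertices have, along each
edge class, equally many neighbours in each vertex class. The regular colourings
are $R=B\cap P$. A colouring lies in $\Pi$ (permutation-generated) if its classes
are the vertex and edge orbits of a group of automorphisms of the graph, and
$\Pi\subseteq R$. In all four cases the supremum splits colour classes and adds
no edges. For $B$, $P$ and $R$ it is found in polynomial time by colour
refinement. The classes of $L_\Pi(K)$ are the orbits of $\Aut(K)$.

\subsection{Penalties}

For a convex function $F$ which is finite near $K$, let
\[
T_F(K)=\{H\in\cS:F'(K;H)+F'(K;-H)=0\}.
\]
This is the largest subspace along which $F$ is differentiable at $K$, the
\emph{model subspace} of Vaiter et al.\ (2015). The affine hull of
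$\partial F(K)$ is a translate of $T_F(K)^\perp$. We shall use the following
\emph{majorant principle}: if on $K+L$ the function $F$ is bounded above by a
differentiable function which equals $F$ at $K$, then $L\subseteq T_F(K)$.

\begin{definition}\label{def:penalty}
A convex function $\Omega:\cS\to\bR$ is a \emph{penalty for} the lattice $X$ if
$T_\Omega(K)=L_X(K)$ for every $K$.
\end{definition}

For example, $\|\ell(K)\|_1$ is a penalty for the lattice of all models. The
definition is justified by the behaviour of the estimate
\begin{equation}\label{eq:est}
\hat K=\operatorname*{arg\,min}_{K\in\cS^+}\
\{-\log\det K+\langle S,K\rangle+\lambda\Omega(K)\},\qquad\lambda>0 .
\end{equation}
Part (i) below is analogous to a theorem of Jenatton et al.\ (2011) on
regression.

\begin{proposition}\label{prop:as}
\begin{enumerate}[(i)]
\item Let $F$ be strictly convex on $\cS^+$ with $T_F(K)\supseteq L_X(K)$ for all
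$K$. For Lebesgue almost every $S\in\cS$, the minimiser $\hat K$ of
$F+\langle S,\cdot\rangle$, if it exists, satisfies $L(\hat K)\in X$.
\item If $\Omega$ is a penalty for $X$, then for each $L\in X$ the estimate
\eqref{eq:est} has $L(\hat K)=L$ on a set of $S\in\cS^+$ of positive measure.
\end{enumerate}
\end{proposition}

\begin{proof}
The set of $S$ with $L(\hat K)=L$ is the union of the sets $-\partial F(K)$ over
the $K\in\cS^+$ with $L(K)=L$. It is $\sigma$-compact and hence measurable.

For (i), let $L\notin X$ and $L'=s_X(L)$. On this set $\hat K$ is the unique
minimiser over $L$, so it is determined by $\Pj_LS$. As $F$ is differentiable
along $L'$ at $\hat K$, the matrix $\Pj_{L'}S$ is in turn determined by $\hat K$.
Since $L'\supsetneq L$, the set is null by Fubini's theorem.

For (ii), put $F=-\log\det+\lambda\Omega$. The $K\in\cS^+$ with $L(K)=L$ and
$\|K\|<\eta$ form a nonempty open subset of $L$. On it the gradient of $F|_L$ is
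continuous and injective, so its image is open in $L$. For each such $K$, the set
$-\partial F(K)=K^{-1}-\lambda\partial\Omega(K)$ has nonempty interior in a
translate of $L^\perp$, and it lies in $\cS^+$ if $\eta$ is small. Fubini's
theorem gives the claim.
\end{proof}

If $n\ge p$, then $S$ has a positive density on $\cS^+$. A penalty for $X$ then
selects only models in $X$, almost surely, and selects each of them with positive
probability. In particular the fused lasso leaves any proper sublattice with
positive probability.

We call a minimiser \emph{computable in polynomial time} if it can be found to
accuracy $\eta$ in time polynomial in $p$, the length of the rational input and
$\log(1/\eta)$. We use the ellipsoid method (Gr\"otschel et al., 1988), which
minimises a Lipschitz convex function over a bounded convex body within such a
bound, given its values and subgradients.

\section{Penalties for General Lattices}

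Our penalties replace $|\ell_i(K)|$ by $(\ell_i(K)^2+t_i^2)^{1/2}$, which is
smooth as soon as $t_i>0$. The vector $t$ is optimised together with $K$. A
concave reward $g(t)$ makes it profitable to enlarge the support of $t$ until it
describes a model in $X$, and no further. Norms defined by minimising over
auxiliary scales go back at least to Micchelli et al.\ (2013) and Obozinski and
Bach (2012). The work here lies in the choice of $g$.

\subsection{From Rewards to Penalties}

\begin{definition}
A function $g:\bR_+^\cI\to\bR_+$ is a \emph{reward} for $X$ if it is the minimum
of finitely many linear forms with non-negative coefficients and
\begin{enumerate}[(R1)]
\item $g(t)\le g(t_A)+t(\cI\setminus A)$ whenever $A=A(L)$ with $L\in X$;
\item if $W(\supp t)\notin X$, then for some $j\notin\supp t$ the right
derivative of $g$ in $t_j$ at $t$ is at least $4$.
\end{enumerate}
\end{definition}

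Given a reward, define for $x\in\bR^\cI$
\begin{equation}\label{eq:phi}
\Phi(x)=\min_{t\ge0}\Big\{\sum_{i\in\cI}\sqrt{x_i^2+t_i^2}
-\tfrac14t(\cI)-\tfrac14g(t)\Big\}.
\end{equation}

\begin{lemma}\label{lem:phi}
The minimum in \eqref{eq:phi} is attained, and the following hold.
\begin{enumerate}[(i)]
\item $\Phi$ is a norm, non-decreasing in each $|x_i|$, and
$\frac12\|x\|_1\le\Phi(x)\le\|x\|_1$.
\item $\Phi(x)\ge\Phi(x_A)+\frac12\|x_{\cI\setminus A}\|_1$ whenever $A=A(L)$ with
$L\in X$.
\item Every minimiser $t$ has $\supp t\supseteq\supp x$ and $W(\supp t)\in X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varphi(x,t)$ be the expression in braces. It is jointly convex, positively
homogeneous, and even and non-decreasing in each $|x_i|$. By (R1),
\[
\varphi(x,t)\ge\varphi(x_A,t_A)+\sum_{i\notin A}
\Big(\sqrt{x_i^2+t_i^2}-\tfrac12t_i\Big)
\ge\varphi(x_A,t_A)+\tfrac12\sum_{i\notin A}\max(|x_i|,t_i).
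\]
This proves (ii). The case $A=\emptyset$ gives attainment and the lower bound in
(i), and the choice $t=0$ gives the upper bound.

Let $t$ be a minimiser. If $x_j\ne0$ and $t_j=0$, the right derivative of
$\varphi$ in $t_j$ is at most $-\frac14$. If $W(\supp t)\notin X$, the right
derivative in the coordinate given by (R2) is at most $1-\frac14-1$. Both
contradict minimality.
\end{proof}

\begin{proposition}\label{prop:penalty}
If $g$ is a reward for $X$, then $\Omega(K)=\Phi(\ell(K))$ is a penalty for $X$.
\end{proposition}

\begin{proof}
Let $x=\ell(K)$ and let $t$ be a minimiser in \eqref{eq:phi}. By Lemma
\ref{lem:phi}(iii), $W(\supp t)$ lies in $X$ and contains $K$, so it contains
$L_X(K)$. The function $H\mapsto\varphi(\ell(K+H),t)$ is smooth on $W(\supp t)$,
since only the terms with $t_i>0$ vary. The majorant principle gives
$T_\Omega(K)\supseteq L_X(K)$.

Conversely let $A=A(L_X(K))$, $H\notin L_X(K)$ and $y=\ell(H)$. Then $x=x_A$ and
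$y_{\cI\setminus A}\ne0$. Lemma \ref{lem:phi}(ii) and convexity give, for
$\theta>0$,
\[
\Omega(K+\theta H)+\Omega(K-\theta H)\ge2\Omega(K)+\theta\|y_{\cI\setminus A}\|_1 ,
\]
so that $H\notin T_\Omega(K)$.
\end{proof}

\subsection{A Reward from the Supremum Operation}

Call $A\subseteq\cI$ \emph{closed} if $W(A)\in X$. Since
$W(A\cap A')=W(A)\cap W(A')$, every $T\subseteq\cI$ has a smallest closed
superset $\cl T$. It is found by repeating the step
$T\leftarrow T\cup A(s_X(W(T)))$ at most $N$ times. Indeed, the step never leaves
a closed superset of $T$, and it fixes $T$ only if $T$ is closed.

The difficulty is that $\cl$ is an arbitrary closure operator, while $g$ has to
be concave. We hide the closure in the gaps between the order statistics of $t$.
Let $t_{(1)}\ge\dots\ge t_{(N)}$, let $T_k$ index the $k$ largest coordinates, and
put $b_k(t)=\sum_{m>k}t_{(m)}$. For $1\le k<N$ define
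\begin{equation}\label{eq:gk}
g_k(t)=b_k(t)+\min\Big\{\tfrac12\big(t_{(k)}-t_{(k+1)}\big),\
4N\,t(\cl T_k\setminus T_k)\Big\}.
\end{equation}
If a tie makes $T_k$ ambiguous, the minimum is zero for every choice. The idea
that a Boolean function can be encoded in a small perturbation of a linear
programme appears in a different form in Hrube\v{s} (2020).

\begin{proposition}\label{prop:reward}
The function $g=N^{-1}\sum_{k=1}^{N-1}g_k$ is a reward for $X$.
\end{proposition}

\begin{proof}
We have $b_k(t)=\min_{|T|=k}t(\cI\setminus T)$ and
$b_k+\frac12(t_{(k)}-t_{(k+1)})=\frac12(b_{k-1}+b_{k+1})$. Every $k$-set
$T\ne T_k$ satisfies $t(\cI\setminus T)\ge b_k(t)+t_{(k)}-t_{(k+1)}$. Therefore
\begin{equation}\label{eq:gk2}
g_k(t)=\min\Big\{\tfrac12\big(b_{k-1}(t)+b_{k+1}(t)\big),\
\min_{|T|=k}\big[t(\cI\setminus T)+4N\,t(\cl T\setminus T)\big]\Big\}.
\end{equation}
So each $g_k$, and hence $g$, is a minimum of non-negative linear forms.

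For (R1), let $A$ be closed and consider \eqref{eq:gk} at $t_A$. If the first
term attains the minimum, we use $b_m(t)\le b_m(t_A)+t(\cI\setminus A)$ in
\eqref{eq:gk2}. Otherwise the $k$th largest coordinate of $t_A$ is positive, so
the set $T$ of its $k$ largest coordinates lies in $A$, and so does $\cl T$. The
linear form belonging to $T$ in \eqref{eq:gk2} then increases by exactly
$t(\cI\setminus A)$ from $t_A$ to $t$. In both cases
$g_k(t)\le g_k(t_A)+t(\cI\setminus A)$.

For (R2), suppose that $T=\supp t$ is not closed. Then $k=|T|$ satisfies
$1\le k<N$. Choose $j\in\cl T\setminus T$. Raising $t_j$ from $0$ to a small
$\theta$ raises $g_k$ from $0$ to $(4N+1)\theta$, and the other terms do not
decrease.
\end{proof}

We deduce:

\begin{theorem}\label{thm:general}
Every lattice $X$ has a penalty $\Omega_X$ with the following properties.
\begin{enumerate}[(i)]
\item $\Omega_X$ is a seminorm with
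$\frac12\|\ell(K)\|_1\le\Omega_X(K)\le\|\ell(K)\|_1$. It is invariant under every
relabelling of $V$ which preserves $X$.
\item For each positive semidefinite $S\ne0$ the estimate \eqref{eq:est} exists
and is unique. It is computable in polynomial time given an oracle for $s_X$.
\item If $n\ge p$, then $L(\hat K)\in X$ almost surely, and every model in $X$ is
selected with positive probability.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\Omega_X=\Phi\circ\ell$ with the reward of Proposition \ref{prop:reward}. A
relabelling permutes the forms up to sign, and commutes with $\cl$ if it
preserves $X$. So (i) follows from Lemma \ref{lem:phi}, and (iii) from
Propositions \ref{prop:as} and \ref{prop:penalty}.

As $\Omega_X$ vanishes only on multiples of the identity,
$\langle S,D\rangle+\lambda\Omega_X(D)>0$ for every positive semidefinite
$D\ne0$. Thus the minimiser exists, and it is unique by strict convexity. It
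satisfies $\hat K^{-1}-S\in\lambda\partial\Omega_X(\hat K)$ and
$\langle S,\hat K\rangle+\lambda\Omega_X(\hat K)=p$. The first relation bounds
its eigenvalues from below and the second bounds them from above, by numbers with
polynomially many bits. On this range the criterion is Lipschitz and strongly
convex. We minimise jointly over $K$ and $t$, where
$t(\cI)\le2\|\ell(K)\|_1$. By \eqref{eq:gk}, one sort and $N-1$ closures give
$g(t)$ together with an active linear form, which is a supergradient. Hence the
ellipsoid method applies.
\end{proof}

\section{Penalties for the Four Model Classes}

\subsection{Models Represented by Edge Regular, Vertex Regular and Regular
Colourings}

For these classes the oracle can be dispensed with. Denote the coordinates of $t$
belonging to the three types of forms by $t(\alpha,\beta)$, $t(e,f)$ and $t(e)$,
with $t(\alpha,\alpha)=t(e,e)=0$. For distinct positions $e=\alpha\beta$ and
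$f=\gamma\delta$ put
\[
h_{e,f}(t)=\min\{t(e),\ t(f),\ t(\alpha,\gamma)+t(\beta,\delta),\
t(\alpha,\delta)+t(\beta,\gamma)\}.
\]
For distinct vertices $\alpha,\beta$ put
\begin{align*}
h_{\alpha,\beta}(t)&=\min_\pi\sum_{\gamma\ne\alpha}
c_{\alpha\beta}(\gamma,\pi(\gamma)),\\
c_{\alpha\beta}(\gamma,\delta)&=\min\{t(\alpha\gamma,\beta\delta)+t(\gamma,\delta),\
t(\alpha\gamma)+t(\beta\delta)\},
\end{align*}
where $\pi$ ranges over the bijections
$V\setminus\{\alpha\}\to V\setminus\{\beta\}$. This is the cost of matching the
edges at $\alpha$ with those at $\beta$, much as in the bisimulation metrics of
Ferns et al.\ (2004). Let $J_B\subset\cI$ consist of the pairs of positions, let
$J_P$ consist of the pairs of vertices, and let $J_R=J_B\cup J_P$.

\begin{proposition}\label{prop:explicit}
For $X\in\{B,P,R\}$ the following function is a reward for $X$:
\[
g(t)=\sum_{j\in J_X}\min\{4t_j,\ h_j(t)/(2N)\}.
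\]
\end{proposition}

\begin{proof}
Each $h_j$ is a minimum of linear forms with coefficients in $\{0,1,2\}$, so that
$h_j(t)\le h_j(t_A)+2t(\cI\setminus A)$ for every $A$.

Let $A=A(L)$ with $L\in X$. We claim that $h_j(t_A)=0$ for
$j\in J_X\setminus A$. If $j=\{e,f\}$, then in $L$ either both positions are
non-edges, or they are equally coloured and join the same vertex classes. If
$j=\{\alpha,\beta\}$, vertex regularity gives a bijection which matches
non-neighbours with non-neighbours, and matches neighbours so as to preserve both
their colour and that of the edge. This proves the claim. Every term of $g$
therefore increases by at most $t(\cI\setminus A)/N$ from $t_A$ to $t$, which
gives (R1).

If $t_j=0<h_j(t)$ for some $j\in J_X$, the derivative in $t_j$ is at least $4$.
For (R2) it thus suffices to show that $W(\supp t)\in X$ if $h_j(t)=0$ for all
$j\in J_X\setminus\supp t$. The vertex classes of $W(\supp t)$ are the connected
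components of the relation $t(\alpha,\beta)=0$. Its edge classes are those
components of the relation $t(e,f)=0$ which contain no $e$ with $t(e)=0$. If
$t(e,f)=h_{e,f}(t)=0$ within an edge class, then $e$ and $f$ join the same vertex
classes. If $t(\alpha,\beta)=h_{\alpha,\beta}(t)=0$, a bijection of zero cost
shows that $\alpha$ and $\beta$ have, along each edge class, equally many
neighbours in each vertex class. Both conclusions are transitive, so they hold
throughout each class.
\end{proof}

\begin{theorem}\label{thm:cone}
Each of $B$, $P$ and $R$ has a penalty which satisfies (i) and (iii) of Theorem
\ref{thm:general} and is the value of a second-order cone programme with $O(p^4)$
variables and constraints. Relabelling $V$ permutes the variables and constraints
of this programme.
\end{theorem}

\begin{proof}
With the reward of Proposition \ref{prop:explicit}, $\Omega(K)$ is the minimum of
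$\sum_i(z_i-t_i/4)-\sum_{j\in J_X}u_j/4$ subject to
\[
t\ge0,\qquad z_i\ge\sqrt{\ell_i(K)^2+t_i^2},\qquad u_j\le4t_j,\qquad
2Nu_j\le h_j(t).
\]
For $j=\{e,f\}$ the last constraint consists of four linear inequalities. For
$j=\{\alpha,\beta\}$, duality for the assignment problem shows that it holds if
and only if there are numbers $a_{\alpha\beta\gamma}$ and $a_{\beta\alpha\delta}$
with
\[
2Nu_j\le\sum_{\gamma\ne\alpha}a_{\alpha\beta\gamma}
+\sum_{\delta\ne\beta}a_{\beta\alpha\delta},\qquad
a_{\alpha\beta\gamma}+a_{\beta\alpha\delta}\le c_{\alpha\beta}(\gamma,\delta)
\quad(\gamma\ne\alpha,\ \delta\ne\beta).
\]
These are $O(p^2)$ linear inequalities for each pair of vertices.
\end{proof}

\begin{example}\label{ex:group}
No group lasso achieves a comparable size for $P$, $R$ or $\Pi$. Let
$\Omega(K)=\sum_m\|D_mK\|$ be a penalty for one of them, where the $D_m$ are
linear maps. Then $T_\Omega(K)$ is the intersection of the kernels containing
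$K$. So the kernels lie in the lattice, and every model in the lattice is an
intersection of kernels.

Let $p\ge4$ be even, let $\sigma$ be an involution without fixed points, and let
$L_\sigma$ be the space of $\sigma$-invariant matrices. Suppose that a vertex
regular model containing $L_\sigma$ retains a class $\{\alpha,\sigma\alpha\}$.
Comparing the edges at $\alpha$ and $\sigma\alpha$ shows that it retains every
vertex class, and then every edge class. Hence all strictly larger models have
atomic vertex classes, and their intersection is not $L_\sigma$. So each
$L_\sigma$ is itself a kernel, and the sum has at least $(p-1)(p-3)\cdots1$ terms.
\end{example}

\subsection{Models Represented by Permutation-Generated Colourings}

Theorem \ref{thm:cone} has no analogue for $\Pi$. We prove this for a much wider
class of programmes.

\begin{definition}
A \emph{symmetric semidefinite formulation} of $\Omega$ of size $r$ consists of
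an affine space $\mathcal A$ of symmetric $r\times r$ matrices, linear maps
$\mathsf c$ and $\mathsf k$ from such matrices to $\bR$ and $\cS$, and a
representation $\rho$ of the symmetric group $S(V)$ on $\bR^r$, such that
\[
\Omega(K)=\inf\{\mathsf c(Z):Z\in\mathcal A,\ Z\succeq0,\ \mathsf k(Z)=K\}.
\]
It is required that for $Z\in\mathcal A$ the matrix
$Z^\sigma=\rho(\sigma)Z\rho(\sigma)^T$ lies in $\mathcal A$ and satisfies
$\mathsf c(Z^\sigma)=\mathsf c(Z)$ and $\mathsf k(Z^\sigma)=\mathsf k(Z)^\sigma$.
\end{definition}

The programmes of Theorem \ref{thm:cone} are of this kind, with $r=O(p^4)$. Each
cone becomes a $2\times2$ block, each linear inequality a $1\times1$ block, and
each free variable a difference of two $1\times1$ blocks. The matrices
$\rho(\sigma)$ are signed permutations.

Our lower bound uses the graphs of Cai et al.\ (1992) and the parity
pseudo-distribution of Grigoriev (2001), which were combined for graph
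isomorphism by O'Donnell et al.\ (2014). The passage from small equivariant
formulations to low degree follows the idea of Lee et al.\ (2014) and Fawzi et
al.\ (2015). We give the whole argument.

There is $\xi>0$ such that for every large even $m$ some cubic graph $(U,E)$ on
$m$ vertices has at least $\xi|Y|$ edges leaving each $Y\subset U$ with
$|Y|\le m/2$ (Bollob\'as, 1988). At each $u\in U$, assign the three nonzero linear
forms on $\bF_2^2$ to the three incident edges, and denote them by $f_{u,e}$.
Their sum is zero. Let $\Gamma=(\bF_2^2)^U$. The \emph{weight} of a character of
$\Gamma$ is the number of factors on which it is non-trivial. For $J\subseteq E$
define the character
\[
\chi_J(s)=\prod_{e=uv\in J}(-1)^{f_{u,e}(s_u)+f_{v,e}(s_v)} .
\]
Fix $e_0\in E$, and let $b_e=1$ for $e=e_0$ and $b_e=0$ otherwise.

\begin{lemma}\label{lem:pseudo}
There are a constant $c>0$ and a real function $\omega$ on the characters such
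that $\omega(1)=1$, $\omega(\chi_{\{e\}})=(-1)^{b_e}$ for all $e$, and the matrix
$(\omega(\chi\chi'))$ indexed by the characters of weight at most $cm$ is positive
semidefinite.
\end{lemma}

\begin{proof}
The character $\chi_J$ is trivial at $u$ exactly when $J$ contains none or all of
the edges at $u$. As the graph is connected, $\chi_J=1$ only for $J=\emptyset$ and
$J=E$. Call $J$ \emph{small} if $|J|<|E|/3=m/2$. Put
$\omega(\chi_J)=(-1)^{\sum_{e\in J}b_e}$ for small $J$, and $\omega=0$ on all
other characters. This is well defined, since $J$ and its complement are not both
small.

Let $\chi_J$ have weight $w$, and let $Y$ be the set of vertices with all three
edges in $J$. Replacing $J$ by its complement if necessary, we have $|Y|\le m/2$.
An edge leaving $Y$ ends at a vertex where $\chi_J$ is non-trivial. So
$\xi|Y|\le3w$ and $|J|\le3(|Y|+w)\le3w(1+3/\xi)$. Choose $c$ so that this is less
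than $m/2$ for $w\le2cm$.

Call two characters of weight at most $cm$ equivalent if their product is of the
form $\chi_J$. This is an equivalence relation, and $J$ can be taken to be small.
The matrix vanishes between different classes. Let $\chi,\chi',\chi_0$ lie in one
class. The small sets belonging to $\chi\chi'$, $\chi\chi_0$ and $\chi'\chi_0$
have symmetric difference $\emptyset$ or $E$, and their sizes rule out $E$. Hence
$\omega(\chi\chi')=\omega(\chi\chi_0)\,\omega(\chi'\chi_0)$, and each diagonal
block is positive semidefinite of rank one.
\end{proof}

\begin{theorem}\label{thm:pi}
\begin{enumerate}[(i)]
\item The estimate \eqref{eq:est} with penalty $\Omega_\Pi$ is computable in
quasi-polynomial time, and in polynomial time if graph isomorphism can be decided
in polynomial time.
\item There is $c'>0$ such that for all large $p$, every symmetric semidefinite
formulation of any penalty for $\Pi$ has size at least $2^{c'p}$.
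\end{enumerate}
\end{theorem}

\begin{proof}
Computing $s_\Pi$ means finding the vertex and edge orbits of the automorphism
group of a coloured graph. This reduces in polynomial time to graph isomorphism
(Mathon, 1979), which can be decided in quasi-polynomial time (Babai, 2016). So
(i) follows from Theorem \ref{thm:general}.

For (ii), let $m$ be the largest even number with $8m\le p$, and identify part of
$V$ with two copies of $U\times\bF_2^2$. For $a\in\bF_2^E$ let $M_a$ be the matrix
on $U\times\bF_2^2$ whose entry at $(u,x),(v,y)$ is
\[
(-1)^{f_{u,e}(x)+f_{v,e}(y)+a_e}\qquad\text{if }e=uv\in E .
\]
Its other off-diagonal entries are zero, and its diagonal entry at $(u,x)$ is
$d_u$, where the $d_u$ are distinct. Put
\[
K_0=M_0\oplus M_0\oplus\mathrm{Id},\qquad K_1=M_0\oplus M_b\oplus\mathrm{Id},\qquad
H=\mathrm{Id}\oplus0\oplus0 ,
\]
where the third summand covers the remaining variables.

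Exchanging the two copies preserves $K_0$ but not $H$, so $H\notin L_\Pi(K_0)$. An
isomorphism from $M_0$ to $M_b$ would preserve each set $\{u\}\times\bF_2^2$. If
it sent $(u,0)$ to $(u,x_u)$, then $f_{u,e}(x_u)+f_{v,e}(x_v)=b_e$ for every
$e=uv$. Summing over $e$ gives $0=1$, so no isomorphism exists. The two copies are
connected components of the graph of $K_1$, and hence each is preserved by
$\Aut(K_1)$. Thus $H\in L_\Pi(K_1)$. A penalty $\Omega$ for $\Pi$ therefore cannot
satisfy
\begin{equation}\label{eq:same}
\Omega(K_0+\theta H)=\Omega(K_1+\theta H)\qquad\text{for all }\theta\in\bR .
\end{equation}
We show that \eqref{eq:same} holds if $\Omega$ has a symmetric formulation of size
$r\le3^{cm}$.

Let $\Gamma$ act by translations on the second copy. The matrices $\rho(s)$,
$s\in\Gamma$, are commuting involutions. After a change of basis they are
diagonal, with characters $\chi^1,\dots,\chi^r$. The group $GL_2(\bF_2)^U$ also
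acts on the second copy and normalises $\Gamma$, so it permutes the characters
which occur. The orbit of a character of weight $w$ has $3^w$ elements. Hence
every $\chi^i$ has weight at most $cm$.

Define signed weights $\nu(s)=|\Gamma|^{-1}\sum_\chi\omega(\chi)\chi(s)$. Then
$\sum_s\nu(s)\chi(s)=\omega(\chi)$, and in particular $\sum_s\nu(s)=1$. Let $Z$ be
feasible for $K_0+\theta H$ and put $Z'=\sum_s\nu(s)Z^s$. As an affine
combination, $Z'$ lies in $\mathcal A$ and has $\mathsf c(Z')=\mathsf c(Z)$. Its
entries are $\omega(\chi^i\chi^j)Z_{ij}$, so $Z'\succeq0$ by Lemma
\ref{lem:pseudo} and the Schur product theorem.

Translation by $s$ multiplies the block belonging to $e$ in the second copy by
$\chi_{\{e\}}(s)$, and fixes all other entries. The weights $\nu$ therefore
multiply this block by $(-1)^{b_e}$, and $\mathsf k(Z')=K_1+\theta H$. This gives
one inequality in \eqref{eq:same}. The same argument starting from $K_1$ gives the
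other.
\end{proof}

\section{Model Selection}

\subsection{Selection of Permutation Symmetries}

For permutation symmetry the estimate \eqref{eq:est} needs no irrepresentability
condition.

\begin{proposition}\label{prop:keep}
Let $X\in\{B,P,R,\Pi\}$, and let $\Omega$ be the penalty of Theorem
\ref{thm:general} or Theorem \ref{thm:cone}. If
$\|S-\Sigma\|_\infty\le\lambda/4$, then $\Aut(\hat K)\supseteq\Aut(K^*)$. For
fixed $p$ and any $K^*\in\cS^+$, the two groups are equal with probability tending
to one if $\lambda\to0$ and $\sqrt n\lambda\to\infty$.
\end{proposition}

\begin{proof}
Let $L\in\Pi\subseteq X$ be the space of all matrices invariant under
$\Aut(K^*)$. Put $A=A(L)$ and $\bar K=\Pj_L\hat K$, which is the average of
$\hat K$ over the group. The function $\Phi(\ell(K)_A)$ is convex and invariant, so
$\Phi(\ell(\hat K)_A)\ge\Omega(\bar K)$. The forms outside $A$ are the differences
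within orbits. For any list of numbers, the sum of the absolute pairwise
differences is at least the sum of the absolute deviations from the mean. Lemma
\ref{lem:phi}(ii) thus gives
\[
\Omega(\hat K)\ge\Omega(\bar K)+\tfrac14\|\hat K-\bar K\|_1 .
\]
Since $\Sigma\in L$, we have
$\langle S,\hat K-\bar K\rangle=\langle S-\Sigma,\hat K-\bar K\rangle
\ge-\frac\lambda4\|\hat K-\bar K\|_1$. Averaging strictly decreases $-\log\det$
unless $\hat K=\bar K$. Hence $\hat K=\bar K$. In the stated limit
$\hat K\to K^*$ in probability, which excludes any further automorphism.
\end{proof}

The first statement controls the overall probability of missing a symmetry for
all $n$ and $p$. However, the shrinkage caused by $N$ fusion terms is large, and
exact selection with $n\ll p$ calls for an unbiased criterion.

\subsection{Selection with Few Observations}

Fix $\kappa\ge2$ and let $0<\Delta\le\frac12$. Let $\mathcal K(\kappa,\Delta)$ be
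the set of $K$ which have all eigenvalues in $[1/\kappa,\kappa]$ and for which each
$|\ell_i(K)|$ is zero or at least $\Delta$. Below, $C$ and $c_1,c_2,c_3$ denote
positive constants depending only on $\kappa$.

We follow the principle of the minimax concave penalty (Zhang, 2010; Loh and
Wainwright, 2017), and offset concavity of the penalty by curvature of the
likelihood. Concave penalties on all pairwise differences (Ma and Huang, 2017) are
unsuitable, since their concavity grows with $p$. The method of Ke et al.\ (2015)
uses fewer differences but orders the coefficients by a pilot estimate. We instead
fuse entries within overlapping windows. Put
\[
w=\Delta/5,\qquad\mu=1/(8\kappa^2),\qquad\lambda=\mu w/48 .
\]
For integers $j$ with $|j|w\le\kappa+w$, let $J_j=[(j-1)w,(j+1)w]$ and
$J_j^+=[(j-2)w,(j+2)w]$. For $z\in\bR$ and $a\in J_j^+$ define
\[
\psi_j(z,a)=\Big(|z-a|-\frac4w\operatorname{dist}(z,J_j)^2\Big)_+ ,
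\]
and set
\[
\Psi(K)=\sum_j\min_{a\in J_j^+}\sum_\alpha\psi_j(k_{\alpha\alpha},a)
+\sum_j\min_{a\in J_j^+}\sum_e\psi_j(k_e,a)+\sum_e\psi_0(k_e,0).
\]

\begin{lemma}\label{lem:psi}
The function $f(K)=\frac\mu2\|K\|^2+\lambda\Psi(K)$ is convex. If
$K^*\in\mathcal K(\kappa,\Delta)$, $L=L(K^*)$ and $\|K-K^*\|_\infty\le w/4$, then
\[
\Psi(\Pj_LK)=0\qquad\text{and}\qquad\Psi(K)\ge\tfrac14\|K-\Pj_LK\|_1 .
\]
\end{lemma}

\begin{proof}
Since $z^2-\operatorname{dist}(z,J_j)^2$ is convex, $\psi_j(z,a)+4z^2/w$ is
jointly convex. If $D=\operatorname{dist}(z,J_j)\ge w$, then
$|z-a|\le D+3w\le4D^2/w$. So $\psi_j$ vanishes unless $z$ is interior to $J_j^+$.
Near any value of an entry, at most six of the terms involving that entry are
therefore nonzero. Adding $24\|K\|^2/w$ makes the sum locally convex, and hence
convex, jointly in $K$ and all the centres $a$. Minimising over the centres
preserves convexity, and $24\lambda/w=\mu/2$.

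The projection $\Pj_L$ averages within colour classes and sets non-edges to zero.
Distinct diagonal values of $\Pj_LK$ differ by more than $4w$. The same holds for
the off-diagonal values together with zero. So $J_j^+$ contains at most one value
of each kind, and choosing it as the centre gives $\Psi(\Pj_LK)=0$.

For a colour class with true value $v$, let $j$ be an integer nearest to $v/w$.
All entries of $K$ in this class lie in $J_j$, where $\psi_j(z,a)=|z-a|$.
Different classes of the same kind use different windows, and each non-edge $e$
contributes $|k_e|$ to the last sum. We lose a factor two in replacing the best
centre by the mean, and a factor two because $\|\cdot\|_1$ counts off-diagonal
entries twice.
\end{proof}

The function $\Psi$ takes no account of $X$. We confine it to the lattice by
smoothing it with the norm $\Phi$ belonging to any reward for $X$. Let
\[
q(u)=-\log u+\mu(u-2\kappa)_+^2,\qquad F_0(K)=\tr q(K)-\tfrac\mu2\|K\|^2 .
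\]
As $q''\ge2\mu$, the function $F_0$ is differentiable and $\mu$-strongly convex on
$\cS^+$. Put $\delta=c_2\Delta^2/p^4$ and $M=\delta^{-2}$, with $c_2$ to be fixed
in the proof. Define
\begin{equation}\label{eq:F}
F(K)=F_0(K)+\min_{K'\in\cS}\big\{f(K')+M\|K-K'\|^2+\delta\,\Phi(x)\big\},
\end{equation}
where $x_i=\big(\ell_i(K)^2+M^2\ell_i(K-K')^2\big)^{1/2}$. Thus $F$ is $-\log\det$
plus a term which depends only on $X$, $\kappa$ and $\Delta$. That term need not
be convex, but $F$ is.

Let $\tilde S=S+Z$, where $Z\in\cS$ is independent of the data, has a density and
satisfies $\|Z\|\le n^{-1/2}$. If $n\ge p$ we may take $Z=0$. We now let $\hat K$
be the minimiser of $F+\langle\tilde S,\cdot\rangle$ over $\cS^+$.

\begin{theorem}\label{thm:select}
Let $X$ be any lattice.
\begin{enumerate}[(i)]
\item $F$ is strongly convex. The estimate $\hat K$ exists for every $n\ge1$, and
$L(\hat K)\in X$ almost surely, whatever $K^*$ is. With the reward of Proposition
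\ref{prop:reward} and an oracle for $s_X$, it is computable in time polynomial in
$p$, $1/\Delta$, the input length and the number of digits required.
\item If $K^*\in\mathcal K(\kappa,\Delta)$, $0<\varepsilon\le\frac12$ and
$n\ge C\Delta^{-2}\log(p/\varepsilon)$, then with probability at least
$1-\varepsilon$,
\[
L(\hat K)=L_X(K^*)\qquad\text{and}\qquad\|\hat K-K^*\|_\infty\le\Delta/20 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemmas \ref{lem:phi} and \ref{lem:psi}, the expression in braces in
\eqref{eq:F} is jointly convex, non-negative and coercive in $K'$. This gives
strong convexity and existence. For a given $K$, fix a minimising $K'$ and a
minimising $t$ for $\Phi(x)$. Then $\supp t\supseteq\supp x\supseteq\supp\ell(K)$,
and $W(\supp t)\in X$. With $K'$ and $t$ held fixed we obtain a majorant of $F$
which is differentiable along $W(\supp t)\supseteq L_X(K)$. As $\tilde S$ has a
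density, Proposition \ref{prop:as}(i) applies. The criterion is jointly convex in
$K$, $K'$, $t$ and the $O(\kappa/\Delta)$ centres, so the ellipsoid method applies
as before. This proves (i).

For (ii), write $L=L(K^*)$, $\Pj=\Pj_L$ and
$\Lambda(K)=\tr q(K)+\langle\tilde S,K\rangle$. Assume that
$\tau=\sqrt{\log(p/\varepsilon)/n}$ is at most $c_3\Delta$.

\emph{Step 1: the estimate in the true model.} Let $K^\circ$ minimise $\Lambda$
over $L\cap\cS^+$ and put $D=K^\circ-K^*$. The entries of $K^*$ are bounded by
$\kappa$ and separated by $\Delta$, so $d=\dim L\le C/\Delta$. The operator
$H\mapsto\Pj(\Sigma H\Sigma)$ on $L$ has eigenvalues at least $\kappa^{-2}$. Let
$D_0\in L$ solve $\Pj(\Sigma D_0\Sigma)=-\Pj(\tilde S-\Sigma)$.

Consider the entries of $\tilde S-\Sigma$, $D_0$ and $\Sigma D_0\Sigma$, and the
coordinates of $\Pj(\tilde S-\Sigma)$ in an orthonormal basis of $L$. These are at
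most $4p^2$ quantities of the form $\langle\tilde S-\Sigma,H\rangle$ with $H$ fixed
and $\|H\|\le C$. By Bernstein's inequality for Gaussian quadratic forms, with
probability at least $1-\varepsilon$ all of them are at most $C\tau$ in absolute
value. We work on this event.

Since $\nabla\Lambda(K^*)=\tilde S-\Sigma$, strong convexity gives
$\|D\|^2\le Cd\tau^2\le C\tau$. For small $c_3$, the eigenvalues of $K^\circ$
therefore lie in $[2/(3\kappa),3\kappa/2]$, and
\[
(K^\circ)^{-1}=\Sigma-\Sigma D\Sigma+D_1,\qquad\|D_1\|\le C\|D\|^2\le C\tau .
\]
The equation $\Pj(\tilde S-(K^\circ)^{-1})=0$ now gives $\|D-D_0\|\le C\tau$. Hence
$\|D\|_\infty\le C\tau$ and $\|\tilde S-(K^\circ)^{-1}\|_\infty\le C\tau$. We can
thus fix $c_1$ and $c_3$ so that, with $\zeta=c_1\Delta$, every $K$ with
$\|K-K^\circ\|\le\zeta$ has eigenvalues in $(1/(2\kappa),2\kappa)$ and satisfies
\begin{equation}\label{eq:ball}
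\|K-K^*\|_\infty\le w/4,\qquad\|\nabla\Lambda(K)\|_\infty\le\lambda/8 .
\end{equation}

\emph{Step 2: localisation.} The ball just described is preserved by $\Pj$. On it,
\eqref{eq:ball} and Lemma \ref{lem:psi} give
$\Lambda(K)+\lambda\Psi(K)\ge\Lambda(\Pj K)\ge\Lambda(K^\circ)$, and
$\Psi(K^\circ)=0$. So $K^\circ$ minimises the convex function
$\Lambda+\lambda\Psi=F_0+\langle\tilde S,\cdot\rangle+f$. Consequently
\[
G=-\nabla F_0(K^\circ)-\tilde S\in\partial f(K^\circ),\qquad\|G\|\le Cp .
\]
From now on let $K=\hat K$, let $K'$ attain the minimum in \eqref{eq:F}, and put
$h=K-K'$. Comparing the pair $(K,K')$ with $(K^\circ,K^\circ)$ gives
\[
\tfrac\mu2\|K-K^\circ\|^2-\langle G,h\rangle+M\|h\|^2
\le\delta\,\Phi(\ell(K^\circ))\le C\delta p^4 .
\]
Therefore $\mu\|K-K^\circ\|^2+M\|h\|^2\le C(\delta p^4+p^2/M)\le Cc_2\Delta^2$. For
small $c_2$ this yields
\[
\|K-K^\circ\|\le\zeta/4,\qquad\|h\|\le\zeta/4,\qquad\mu\|h\|+\delta p^2<\lambda/8 .
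\]

\emph{Step 3: $K'\in L$.} Let $H=K'-\Pj K'$, so that $\|H\|\le\zeta/2$. Replace
$(K,K')$ by $(K-H,K'-H)$, which leaves $h$ unchanged. Along this path the
derivative of $F_0(K)+\langle\tilde S,K\rangle+\frac\mu2\|K'\|^2$ is
$-\langle\nabla\Lambda-\mu h,H\rangle$, with $\nabla\Lambda$ evaluated inside the
ball. The term $\delta\Phi(x)$ increases by at most
$\delta\|\ell(H)\|_1\le\delta p^2\|H\|_1$. By Lemma \ref{lem:psi}, the term
$\lambda\Psi(K')$ decreases by at least $\lambda\|H\|_1/4$. The total change is at
most
\[
\big(\lambda/8+\mu\|h\|+\delta p^2-\lambda/4\big)\|H\|_1 ,
\]
which is negative unless $H=0$.

\emph{Step 4: $K\in s_X(L)$.} Let $A=A(s_X(L))$. For $i\notin A$, Step 3 gives
$\ell_i(K)=\ell_i(h)$, and hence $x_i\le2M|\ell_i(h)|$. By the majorant principle,
$\Phi$ is differentiable at $x$ in the coordinates of $\supp x$, with partial
derivatives $y_m=x_m(x_m^2+t_m^2)^{-1/2}\in(0,1]$. Suppose that
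$x_{\cI\setminus A}\ne0$. Lemma \ref{lem:phi}(ii) and convexity give
\[
\tfrac12\sum_{i\notin A}x_i\le\Phi(x)-\Phi(x_A)\le\sum_{i\in\supp x\setminus A}y_ix_i ,
\]
so some $i\notin A$ has $\ell_i(h)\ne0$ and $y_i\ge\frac12$.

Choose a non-decreasing step function which vanishes at $0$, takes its values in
$\{0,1\}$ or in $\{-1,0\}$, and separates the two numbers compared by $\ell_i(h)$.
Let $U$ be the result of applying it to $h$ entrywise. Then
$\langle h,U\rangle\ge0$ and $|\ell_i(U)|=1$. For every $m$, either $\ell_m(U)=0$,
or $\ell_m(U)=\pm1$ and $\ell_m(h)$ is nonzero with the same sign. The criterion
is therefore differentiable in $K$ along $U$, with $K'$ fixed, and
\begin{align*}
0&=\langle\nabla F_0(K)+\tilde S,U\rangle+2M\langle h,U\rangle
+\delta\sum_{m:\,\ell_m(U)\ne0}y_m\frac{\ell_m(K)+M^2\ell_m(h)}{x_m}\,\ell_m(U)\\
&\ge-Cp^2-\delta N+\delta M/4 .
\end{align*}
Here we used $|\ell_m(K)|\le x_m$ and kept only the $i$th of the non-negative
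terms containing $M^2$. As $\delta M=p^4/(c_2\Delta^2)$, this is impossible for
small $c_2$. Hence $x_{\cI\setminus A}=0$, and $K\in s_X(L)$.

Finally, $\|\hat K-K^*\|_\infty\le w/4=\Delta/20$, so every form which is nonzero
at $K^*$ is nonzero at $\hat K$. Thus $L\subseteq L(\hat K)\subseteq s_X(L)$. Since
$L(\hat K)\in X$ almost surely, it equals $s_X(L)$.
\end{proof}

For the four classes the sample size is optimal, by the usual argument for graph
selection. The $\binom p2$ matrices obtained from the identity by placing $\Delta$
in one off-diagonal position lie in $\mathcal K(\kappa,\Delta)$. Their suprema are
distinct, because a supremum adds no edges. Their pairwise Kullback--Leibler
divergences are $O(\Delta^2)$. By Fano's inequality, for large $p$ any procedure
with error probability at most $\frac12$ needs $n$ of order at least
$\Delta^{-2}\log p$.

The dependence on graph isomorphism for $\Pi$ is also unavoidable. Let $K^*$ be the
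identity plus $1/(2p)$ times the adjacency matrix of a graph. It lies in
$\mathcal K(2,1/(2p))$, and the vertex classes of $L_\Pi(K^*)$ are the orbits of
the automorphism group of the graph. Finding these orbits is equivalent to graph
isomorphism (Mathon, 1979). So any procedure with the guarantee of Theorem
\ref{thm:select}(ii), applied to simulated observations, gives a randomised
isomorphism test.

\section{Discussion}

We have shown that a penalised likelihood can be confined to any lattice of
coloured models without losing convexity, at a cost polynomial in that of the
supremum operation. Non-distributivity is thus no obstacle to convex model
selection. The dividing line runs instead between the three classes defined by
local counting conditions and the class defined by groups. Section 3 uses little
beyond the closure operator, and its construction of $\Phi$ applies in the same way
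to any intersection-closed family of supports in regression which contains the
empty and the full set.

Some limitations should be noted. Theorem \ref{thm:general} relies on the ellipsoid
method and is a statement about complexity. The programmes of Theorem
\ref{thm:cone} can be passed to standard solvers, but we have not studied their
numerical performance. A difference which is nonzero only because the lattice
requires it may be extremely small. On the event of Theorem \ref{thm:select}(ii), a
numerical solution should therefore be read by retaining the forms which exceed
$\Delta/2$ and applying $s_X$. The same rule would find the correct model from any
sufficiently accurate pilot estimate. What the theorem adds is that one convex
criterion suffices, and that its exact minimiser lies in the class whether or not
the assumptions on $K^*$ hold.

Two questions remain. The criterion \eqref{eq:F} depends on $\kappa$ and $\Delta$,
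and it would be useful to adapt to both while retaining convexity. Further, Theorem
\ref{thm:pi}(ii) concerns only symmetric formulations, and we do not know whether
some penalty for $\Pi$ has an asymmetric semidefinite formulation of polynomial
size.

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Babai, L. (2016). Graph isomorphism in quasipolynomial time. In \emph{Proc.\ 48th
STOC}, 684--697.

Bach, F. (2010). Structured sparsity-inducing norms through submodular functions.
In \emph{Advances in Neural Information Processing Systems 23}.

Bollob\'as, B. (1988). The isoperimetric number of random regular graphs.
\emph{European J. Combin.} 9, 241--244.

Cai, J.-Y., M. F\"urer and N. Immerman (1992). An optimal lower bound on the number
of variables for graph identification. \emph{Combinatorica} 12, 389--410.

Crawley, P. and R. P. Dilworth (1973). \emph{Algebraic Theory of Lattices}.
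Prentice-Hall.

Fawzi, H., J. Saunderson and P. A. Parrilo (2015). Equivariant semidefinite lifts
and sum-of-squares hierarchies. \emph{SIAM J. Optim.} 25, 2212--2243.

Ferns, N., P. Panangaden and D. Precup (2004). Metrics for finite Markov decision
processes. In \emph{Proc.\ 20th UAI}.

Gao, X. and H. Massam (2015). Estimation of symmetry-constrained Gaussian graphical
models: application to clustered dense networks. \emph{J. Comput.\ Graph.\
Statist.} 24, 909--929.

Gehrmann, H. (2011). Lattices of graphical Gaussian models with symmetries.
arXiv:1104.1608.

Graczyk, P., H. Ishi, B. Ko{\l}odziejek and H. Massam (2022). Model selection in
the space of Gaussian models invariant by symmetry. \emph{Ann.\ Statist.} 50,
1747--1774.

Graczyk, P., B. Ko{\l}odziejek, H. Nakashima and M. Wilczy\'nski (2025). From
graphical lasso to atomic norms: high-dimensional pattern recovery.
arXiv:2506.13353.

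Grigoriev, D. (2001). Linear lower bound on degrees of Positivstellensatz calculus
proofs for the parity. \emph{Theoret.\ Comput.\ Sci.} 259, 613--622.

Gr\"otschel, M., L. Lov\'asz and A. Schrijver (1988). \emph{Geometric Algorithms
and Combinatorial Optimization}. Springer.

H{\o}jsgaard, S. and S. L. Lauritzen (2008). Graphical Gaussian models with edge
and vertex symmetries. \emph{J. R. Stat.\ Soc.\ B} 70, 1005--1027.

Hrube\v{s}, P. (2020). On $\epsilon$-sensitive monotone computations.
\emph{Comput.\ Complexity} 29.

Jenatton, R., J.-Y. Audibert and F. Bach (2011). Structured variable selection with
sparsity-inducing norms. \emph{J. Mach.\ Learn.\ Res.} 12, 2777--2824.

Ke, Z. T., J. Fan and Y. Wu (2015). Homogeneity pursuit. \emph{J. Amer.\ Statist.\
Assoc.} 110, 175--194.

Lee, J. R., P. Raghavendra, D. Steurer and N. Tan (2014). On the power of symmetric
LP and SDP relaxations. In \emph{Proc.\ 29th CCC}.

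Li, Q., X. Sun, N. Wang and X. Gao (2021). Penalized composite likelihood for
colored graphical Gaussian models. \emph{Stat.\ Anal.\ Data Min.} 14.

Loh, P.-L. and M. J. Wainwright (2017). Support recovery without incoherence: a
case for nonconvex regularization. \emph{Ann.\ Statist.} 45, 2455--2482.

Ma, S. and J. Huang (2017). A concave pairwise fusion approach to subgroup
analysis. \emph{J. Amer.\ Statist.\ Assoc.} 112, 410--423.

Mathon, R. (1979). A note on the graph isomorphism counting problem.
\emph{Inform.\ Process.\ Lett.} 8, 131--132.

Micchelli, C. A., J. M. Morales and M. Pontil (2013). Regularizers for structured
sparsity. \emph{Adv.\ Comput.\ Math.} 38, 455--489.

Obozinski, G. and F. Bach (2012). Convex relaxation for combinatorial penalties.
arXiv:1205.1240.

O'Donnell, R., J. Wright, C. Wu and Y. Zhou (2014). Hardness of robust graph
isomorphism, Lasserre gaps, and asymmetry of random graphs. In \emph{Proc.\ 25th
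SODA}.

Ranciati, S., A. Roverato and A. Luati (2021). Fused graphical lasso for brain
networks with symmetries. \emph{J. R. Stat.\ Soc.\ C} 70, 1299--1322.

Vaiter, S., M. Golbabaee, J. Fadili and G. Peyr\'e (2015). Model selection with low
complexity priors. \emph{Inf.\ Inference} 4, 230--287.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave
penalty. \emph{Ann.\ Statist.} 38, 894--942.

\endgroup
\end{document}
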